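# Batch size thresholds for spectral networks with and without orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral networks approximate graph Laplacian eigenvectors by minimizing a loss evaluated on mini-batches. This paper identifies the near-minimizers of the expected mini-batch loss, and the batch size $b$ at which they become eigenvectors.

For the orthogonalization-free local loss of SpecNet2, we consider uniform data on a smooth domain of dimension $d\ge3$, an indicator kernel of bandwidth $\sigma\to0$, $K$ outputs, and $3K+3\le b\ll\sigma^{-d}$. A transition occurs at $b\asymp\sigma^{-(d+2)/2}$. Above it, near-minimizers converge to Laplacian eigenfunctions. At it, they converge to minimizers of a Ginzburg–Landau energy. Below it, for $K\ge2$, they converge to sphere-valued maps of least energy under moment constraints. For $K=1$ and $b\ll\sigma^{-d/2}$, they converge to minimal bisections.

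Orthogonalizing on the batch removes this polynomial threshold. On every weighted graph and at every batch size, a ridge-regularized loss that uses the neighbors of the batch satisfies Ky Fan's inequality exactly. Given an eigengap, near-minimizers of this loss and of its local version recover the eigenvectors up to a linear map. The required batch size depends on $K$, the coherence of the eigenvectors, the *relative* eigengap and a logarithmic factor. On the domain above, $b\gg\log(1/\sigma)$ suffices. The results concern objectives, not training dynamics.

## 1 Introduction

Eigenvectors of graph Laplacians are a basic tool for dimension reduction and clustering [1]. Parametrizing them by a neural network extends them to new points and allows training on mini-batches. SpectralNet [15] orthogonalizes the network outputs on a batch, and its authors note that they have no guarantee for other batches. Chen, Li and Cheng [4] removed the orthogonalization layer in SpecNet2, whose full-batch objective has no spurious local minima. They found that both methods can fail under the *local* scheme, which sees only the affinities within a batch. They attributed this to the batch being too small to represent the graph, and introduced a *neighbor* scheme that stores an output for every data point.

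These observations leave two questions. What does a mini-batch objective compute when the batch is small? How large must the batch be for it to compute eigenvectors? The answers turn out to depend strongly on orthogonalization. The contributions of this paper are as follows.

- We find the continuum limits of the SpecNet2 local loss, including its batch degrees and batch deflation (Theorem 4.1). The setting is uniform data on a smooth domain with $d\ge3$, an indicator kernel, and $3K+3\le b\ll\sigma^{-d}$. Given an eigengap, the eigenfunctions are recovered if and only if $b\gg\sigma^{-(d+2)/2}$, unless their vector has constant length. At a fixed batch size, the loss selects constrained harmonic maps or minimal bisections.

- We give a batch-orthogonalized neighbor loss that stores nothing between batches. With a ridge term, its expectation is at least the sum of the $K$ lowest eigenvalues, for every graph, function and batch size (Theorem 4.4).

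- Given an eigengap, near-minimizers of this loss and of its local version recover the eigenspace, with an error governed by the relative gap and the coherence of the eigenvectors (Theorem 4.5). The linear dependence of the batch size on the inverse relative gap is necessary (Proposition 4.6). In the domain setting, a logarithmic batch size suffices (Corollary 4.7).

Section 2 gives the background and Section 3 defines the objectives. The results are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2 Background

### 2.1 Graph Laplacian and spectral embedding

Let $(X,\pi)$ be a probability space. Let $k\ge0$ be a symmetric measurable kernel whose degree $p(x)=\int k(x,x')\,d\pi(x')$ is bounded. The Laplacian and its energy are

$$Lf(x)=\int k(x,x')\big(f(x)-f(x')\big)\,d\pi(x'),\qquad \mathcal E(f)=\frac12\iint k(x,x')\,|f(x)-f(x')|^2\,d\pi\,d\pi .$$

The function $f$ may be vector- or matrix-valued, and $|\cdot|$ is the Euclidean or Frobenius norm. We assume $\dim L^2(\pi)>K$, and write $0=\lambda_1\le\lambda_2\le\cdots$ for the min–max values of $L$. Put $\Sigma=\lambda_1+\dots+\lambda_K$. If $\lambda_K<\lambda_{K+1}$, the first $K$ values have orthonormal eigenfunctions $\Psi=(\psi_1,\dots,\psi_K)$.

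Finite graphs are included. For an affinity matrix $W$ with positive degrees $D_i$ and volume $v=\sum_iD_i$, the choice $\pi_i=D_i/v$ and $k_{ij}=vW_{ij}/(D_iD_j)$ gives $L=I-D^{-1}W$. Uniform $\pi$ on $n$ vertices and $k=nW$ give $L=D-W$.

### 2.2 Limiting energies on a domain

In the *domain setting*, $X=\Omega\subset\mathbb R^d$ is a bounded connected smooth domain of volume one, $d\ge3$, $\pi$ is uniform, and $k(x,x')=\mathbf 1\{|x-x'|\le\sigma\}$. Let $v_d$ be the volume of the unit ball, and put

$$s_d=\frac{v_d}{2(d+2)},\qquad E_\sigma=\frac{\mathcal E}{s_d\sigma^{d+2}} .$$

We use two facts about $\sigma\to0$, due to Bourgain, Brezis and Mironescu [3], Dávila [6] and Ponce [14].

**(N1)** If $h\in H^1(\Omega)$, then $E_\sigma(h)\to\int|\nabla h|^2$. If $\|u_\sigma\|_2$ and $E_\sigma(u_\sigma)$ are bounded, then $(u_\sigma)$ is precompact in $L^2$. Along a convergent subsequence, the limit $u$ lies in $H^1$ and $\int|\nabla u|^2\le\liminf E_\sigma(u_\sigma)$.

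**(N2)** For functions with values in $\{\pm1\}$, the same statements hold with $\sigma E_\sigma$ in place of $E_\sigma$ and $BV$ in place of $H^1$. The limiting energy is a fixed positive multiple of the perimeter of $\{u=1\}$ in $\Omega$.

Let $\mu_1\le\mu_2\le\cdots$ be the nonzero Neumann eigenvalues of $\Omega$. Let $\Phi$ be a vector of orthonormal eigenfunctions for $\mu_1,\dots,\mu_K$.

### 2.3 Other related works

The bias of batch orthogonalization is known. Spectral inference networks counter it with moving averages [13], and the spectral contrastive loss avoids it by being quartic [10]. Approximation by networks and the landscape of the full-batch quartic loss are studied in [11]. The mini-batch error in deep canonical correlation analysis is estimated in [17] under bounds on the features and their covariance. Our results for orthogonalized losses make no such assumption on the features.

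Diagonal terms of a plug-in penalty can move its minimizers, as shown for a Gaussian regularizer in [18]. Ginzburg–Landau potentials have been added to graph energies on purpose [2], and they are a classical way to approximate harmonic maps [5]. Here the potential is created by sampling. Our passage to the limit follows the variational approach of [9].

The leave-one-out calculations below are related to distribution-free linear regression [8, 12]. The variational inequality that we extend to mini-batches is Ky Fan's [7].

## 3 Mini-batch objectives

A batch consists of independent points $x_1,\dots,x_b$ with law $\pi$. For a measurable $y:X\to\mathbb R^K$, put $y_i=y(x_i)$ and let $Y$ have rows $y_i^\top$. Let $W_B=(k(x_i,x_j))_{i,j\le b}$, and let $D_B$ be its degree matrix.

### 3.1 Orthogonalization-free local loss

With the deflation vector $\eta=D_B\mathbf 1/(\operatorname{tr}D_B)^{1/2}$, define for $y\in L^4$

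$$F(y)=\mathbb E\Big[-2\operatorname{tr}\big(Y^\top(W_B-\eta\eta^\top)Y\big)+\frac1b\,|Y^\top D_BY|^2\Big].\tag{1}$$

This is $b$ times the expectation of the local objective $\tilde f_2$ in [4, Section 3.2], evaluated at $\sqrt b\,Y$. The local scheme of SpecNet2 is therefore a stochastic gradient method for $F$.

### 3.2 Batch-orthogonalized losses

The Dirichlet matrix can be estimated within the batch or from its neighbors:

$$N^{\rm loc}=\frac{Y^\top(D_B-W_B)Y}{b-1},\qquad N^{\rm nb}=\frac12\sum_{i=1}^b\int k(x_i,x')\big(y_i-y(x')\big)\big(y_i-y(x')\big)^\top d\pi(x').$$

Fix $\epsilon>0$ and $\Lambda\ge\lambda_{K+1}$. For either choice of $N$, define

$$J(y)=\mathbb E\operatorname{tr}\Big[(Y^\top Y+\epsilon I)^{-1}(N+\epsilon\Lambda I)\Big].\tag{2}$$

We write $J^{\rm loc}$ and $J^{\rm nb}$ for the two losses. The ridge makes the loss well defined on rank-deficient batches, and the term $\epsilon\Lambda I$ charges $\Lambda$ for each missing direction. For the normalized Laplacian, $\Lambda=2$ is always admissible.

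At $\epsilon=0$, $J^{\rm loc}$ is proportional to the expected SpectralNet loss [15] with the outputs orthogonalized on the same batch. Stochastic gradients of (2) are obtained by differentiating through the orthogonalization.

## 4 Theoretical Analysis

### 4.1 Limits of the orthogonalization-free loss

We work in the domain setting, along a sequence $\sigma\to0$ with

$$b=b(\sigma)\ge3K+3,\qquad \beta:=b\sigma^d\to0 .\tag{3}$$

Define

$$\tau=2s_d\,b^2\sigma^{d+2},\qquad c_b=\frac{b-1}{b-1+K},\qquad \mathcal U(u)=\int(|u|^2-K)^2,$$

$$\mathcal S=\Big\{u\in L^2(\Omega;\mathbb R^K):\ \int u=0,\ \int uu^\top=I\Big\}.$$

**Theorem 4.1.** *Assume the domain setting and (3). Let $F(y_\sigma)\le\inf F+o(\tau)$, and put $u_\sigma=y_\sigma/\sqrt{c_b}$. In each case below, $(u_\sigma)$ is precompact in $L^2$, and every limit point $u$ belongs to $\mathcal S$ and has the stated property.*

*(a) If $\tau\to\infty$, then $u$ minimizes $\int|\nabla u|^2$ over $\mathcal S$.*

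*(b) If $\tau\to\tau_0\in(0,\infty)$, then $u$ minimizes $\tau_0\int|\nabla u|^2+\mathcal U(u)$ over $\mathcal S$.*

*(c) If $\tau\to0$ and $K\ge2$, then $|u|=\sqrt K$ almost everywhere, and $u$ minimizes $\int|\nabla u|^2$ among such maps in $\mathcal S$.*

*(d) If $K=1$ and $b^2\sigma^d\to0$, then $u$ takes the values $\pm1$, and $\{u=1\}$ has least perimeter in $\Omega$ among sets of volume $1/2$.*

Cases (c) and (d) include every fixed $b\ge3K+3$.

**Corollary 4.2.** *Suppose also that $\mu_K<\mu_{K+1}$ and that $|\Phi|$ is not constant, which is automatic for $K=1$. Then*

$$\min_{O\in O(K)}\|u_\sigma-O\Phi\|_2\to0\quad\text{if and only if}\quad b\,\sigma^{(d+2)/2}\to\infty .$$

The potential $\mathcal U$ comes from the diagonal terms of $|Y^\top D_BY|^2$. The difficulty is that batch degrees and deflation add terms of order $\beta$, and $\beta\gg\tau$ when $b\ll\sigma^{-2}$. The next lemma accounts for these terms with an error $o(\tau)$. Put $\omega=1+(b-2)p$.

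**Lemma 4.3.** *Under (3), there are numbers $F_*$ and $\alpha\in[0,3)$, independent of $u$, such that uniformly over $u\in L^4$,*

$$\frac{F(\sqrt{c_b}\,u)-F_*}{c_b^2}=\tau\big[A_1E_\sigma(u)-A_2E_\sigma(uu^\top)\big]+(1+o(1))\,\mathcal U(u)+\mathcal M(u)+o(\tau).\tag{4}$$

*Here*

$$A_1=\frac{(b-1)(b-\alpha)}{c_b\,b^2},\qquad A_2=\frac{3(b-1)}{2b^2},\qquad \mathcal M(u)\asymp b\Big(\Big|\int\omega uu^\top-I\Big|^2+\Big|\int\omega u\Big|^2\Big).$$

### 4.2 Variational principle and consistency with orthogonalization

We return to the general setting of Section 2.1.

**Theorem 4.4.** *For every $b\ge1$, $\epsilon>0$, $\Lambda\ge\lambda_{K+1}$ and measurable $y$,*

$$J^{\rm nb}(y)\ \ge\ \lambda_1+\dots+\lambda_K .$$

**Remark 1.** The choice of estimator matters. The matrix $\sum_iy_i\,(Ly)(x_i)^\top$ has the same expectation as $N^{\rm nb}$, but the resulting loss is unbounded below on any finite connected graph. To see this, take $K=1$, and let $y=t$ at one vertex and $y=1$ elsewhere. As $t\to\infty$, batches containing that vertex have bounded loss. Batches that miss it but contain a neighbor have loss of order $-t$.

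Outliers on a set of very small measure barely affect the local loss. We therefore measure the error of a fixed linear read-out by

$$\operatorname{err}(y)=\inf_{M\in\mathbb R^{K\times K}}\int\min\big\{1,\,|My-\Psi|^2\big\}\,d\pi .$$

**Theorem 4.5.** *Suppose that $g=\lambda_{K+1}-\lambda_K>0$, and put $\kappa=\lambda_{K+1}/g$. For any $\rho\ge K$, let*

$$\xi=\frac\rho b+\int(|\Psi|^2-\rho)_+\,d\pi .$$

*There is an absolute constant $C$ such that the following holds for both losses (2). If*

$$b\ge C\rho\log(2\rho\Lambda/\lambda_{K+1})\tag{5}$$

*and $J(y)\le\inf J+\delta$, then*

$$\operatorname{err}(y)\le C\kappa K^2\xi+8\delta/g .$$

*If $\pi$ has no atoms, this also holds for $J^{\rm loc}$ with $\epsilon=0$. In that case $y$ ranges over functions with $Y^\top Y$ almost surely invertible, and (5) is imposed with some $\Lambda\ge\max\{\lambda_{K+1},\iint k\}$.*

If $|\Psi|^2\le\rho$, the error is $O(\kappa K^2\rho/b+\delta/g)$. The number of vertices does not appear. The theorem applies to any network whose loss is within $\delta$ of the infimum over all functions.

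**Proposition 4.6.** *There are graphs on four vertices, with $K=2$, $|\Psi|^2\le3$, $\lambda_3=1+g$ and $\Lambda=3$, that have the following property for both losses. If $b\to\infty$, $b/\kappa\to0$ and $J(y)\le\inf J+o(1/b)$, then $\liminf\operatorname{err}(y)\ge1/4$.*

**Corollary 4.7.** *In the domain setting, let $\mu_K<\mu_{K+1}$. Use $K+1$ outputs and either loss (2) with $\Lambda=2$, or the local loss with $\epsilon=0$. If $b/\log(1/\sigma)\to\infty$ and $J(y_\sigma)\le\inf J+o(\sigma^{d+2})$, then $M_\sigma y_\sigma\to(1,\Phi)$ in measure for some matrices $M_\sigma$.*

*If instead $\epsilon>0$ and $\Lambda=\Lambda_0\sigma^{d+2}$ with $\Lambda_0>s_d\mu_{K+1}$, then $b\to\infty$ suffices.*

The proofs rest on two lemmas. For $a\in\mathbb R^K$, put

$$w(a)=(1+|a|^2)^{-1/2},\qquad z(a)=w(a)\,a,\qquad \zeta(a)=w(a)^2\,(a,|a|^2)\in\mathbb R^{K+1}.$$

The map $\zeta$ is a stereographic projection, and $|\zeta|=|z|$. For a sample of size $m\ge2$, put

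$$P=Y(Y^\top Y+\epsilon I)^{-1}Y^\top,\qquad Q=I-P,\qquad S=\epsilon I+\sum_{i=3}^my_iy_i^\top .$$

Write $z_S(x)=z(S^{-1/2}y(x))$, and define $\zeta_S$ in the same way. The first lemma is a Bessel inequality for these clipped, whitened features.

**Lemma 4.8.** *For $f\in L^2(\pi)$ and $\tilde f_i=f(x_i)/\sqrt{Q_{ii}}$,*

$$\|f\|_2^2-(m-1)\,\mathbb E\Big|\int fz_S\,d\pi\Big|^2=\frac1m\,\mathbb E\big[\tilde f^\top Q\tilde f\big]\ge0 .$$

**Lemma 4.9.** *For $a,a'\in\mathbb R^K$ and $\Delta=a-a'$,*

$$\tfrac12\Delta^\top\big[(I+aa^\top)^{-1}+(I+a'a'^\top)^{-1}\big]\Delta\ge|z(a)-z(a')|^2,\tag{6}$$

$$\Delta^\top(I+aa^\top+a'a'^\top)^{-1}\Delta\ge|\zeta(a)-\zeta(a')|^2 .\tag{7}$$

## 5 Discussion

Corollaries 4.2 and 4.7 compare two losses that read the same entries of the affinity matrix. In the domain setting, one needs a batch polynomial in $1/\sigma$, while the other needs at most a logarithmic one. A batch therefore does not have to resemble the graph for its expected loss to identify the eigenfunctions.

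Several questions remain.

- We do not prove that training finds the near-minimizers. When most batches contain no edge, local gradients may be very noisy.
- Theorem 4.1 does not cover $d\le2$, nonuniform densities, dense batches or $b<3K+3$. In particular, the planar experiments of [4] lie outside its hypotheses. For $K=1$, the limit is not identified when $\tau\to0$ and $b^2\sigma^d\not\to0$.
- The theorem concerns only the local scheme of SpecNet2. Its full and neighbor schemes use a global Gram matrix.
- The losses (2) orthogonalize with $Y^\top Y$. We do not analyze the variant in [4] that weights this matrix by batch degrees, or training with a frozen orthogonalization layer.

## 6 Proofs

### 6.1 Proof of Lemma 4.3

Constants here depend only on $\Omega$ and $K$. Write $y=\sqrt{c_b}\,u$, $k_{12}=k(x_1,x_2)$ and $D_i=(D_B)_{ii}$. Put

$$n(x)=\sum_{j\ge3}k(x,x_j),\qquad n_i=n(x_i),\qquad V=b+\sum_{i\ne j,\ i,j\ge3}k(x_i,x_j).$$

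Then $D_i=1+n_i+k_{12}$ for $i=1,2$, and $\operatorname{tr}D_B=V+2n_1+2n_2+2k_{12}$. Also $\mathbb En(x)=\omega(x)-1$.

For fixed $x,x'$, binomial moment bounds give

$$\mathbb En(x)^j=O(\beta)\quad(1\le j\le4),\qquad \mathbb E[n(x)^2n(x')^2]=O\big(\beta^2+\beta\mathbf 1_{|x-x'|\le2\sigma}\big).\tag{8}$$

For vector- or matrix-valued $f$, with $f'=f(x')$, we have

$$\iint k\,f\cdot f'=\int p|f|^2-\mathcal E(f),\qquad \iint_{|x-x'|\le2\sigma}|f||f'|\le C\sigma^d\|f\|_2^2,\qquad \operatorname{Var}\int nf\le Cb\sigma^{2d}\|f\|_2^2 .\tag{9}$$

The last bound holds because $\int nf$ is a sum of $b-2$ independent terms. Set $\Gamma=\int\omega yy^\top$ and $\bar y=\int\omega y$. We expand the three terms of (1).

*Affinity term.* Writing $W_B=D_B-(D_B-W_B)$ gives

$$-2\,\mathbb E\operatorname{tr}(Y^\top W_BY)=2b(b-1)\mathcal E(y)-2b\operatorname{tr}\Gamma-2b\int p|y|^2 .$$

*Quartic term.* With $f=yy^\top$, this term equals $\mathbb E[D_1^2|f_1|^2]+(b-1)\mathbb E[D_1D_2\,f_1\cdot f_2]$. Since $k_{12}\in\{0,1\}$,

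$$D_1D_2=(1+n_1)(1+n_2)+3k_{12}+k_{12}(n_1+n_2).$$

By (8) and (9), the quartic term is

$$(b-1)|\Gamma|^2+\int q|y|^4-3(b-1)\mathcal E(yy^\top)+O(\beta^2)\|y\|_4^4,$$

where $q(x)=\mathbb E[D_1^2\mid x_1=x]+3(b-1)p(x)=1+O(\beta)$.

*Deflation term.* We have

$$\mathbb E|Y^\top\eta|^2=b\,\mathbb E\frac{D_1^2|y_1|^2}{\operatorname{tr}D_B}+b(b-1)\,\mathbb E\frac{D_1D_2\,y_1\cdot y_2}{\operatorname{tr}D_B}.$$

The inequality $\operatorname{tr}D_B\ge b$ and Jensen's inequality give $b\,\mathbb E[D_1^2/\operatorname{tr}D_B\mid x_1]=1+O(\beta)$.

For the second expectation, put $\nu(x)=(1+n(x))V/(V+2n(x))$. Then

$$\frac{D_1D_2}{\operatorname{tr}D_B}=\frac{\nu(x_1)\nu(x_2)}V+k_{12}\Big(\frac4{V+2}-\frac1V\Big)+\mathrm{rem},\qquad |\mathrm{rem}|\le\frac{Ck_{12}(n_1+n_2)^2}b+\frac{Cn_1^2n_2^2}{b^3}.\tag{10}$$

For $k_{12}=0$, this follows from $(V+2n_1)(V+2n_2)/V=V+2n_1+2n_2+4n_1n_2/V$. For $k_{12}=1$, the remainder vanishes when $n_1=n_2=0$, and otherwise each term is $O((n_1+n_2)^2/b)$.

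By (8) and (9), the remainder contributes $O(\beta^2)\|y\|_2^2$. Since $V$ is independent of $(x_1,x_2)$, the middle term of (10) contributes

$$\alpha(b-1)\Big(\int p|y|^2-\mathcal E(y)\Big),\qquad \alpha=b\,\mathbb E\Big[\frac4{V+2}-\frac1V\Big]\in[0,3).$$

The first term of (10) contributes $(b-1)\mathbb E[(b/V)\,|\int\nu y|^2]$. Since $|\nu-1-n|\le4n^2/b$, (8) and (9) give

$$\mathbb E\Big|\int\nu y-\bar y\Big|^2\le C\beta^2\|y\|_2^2/b .$$

Moreover, $b/V\le1$ and $\mathbb E[b/V]\ge1-O(\beta)$. This contribution is therefore $\theta b|\bar y|^2+O(\beta^2)\|y\|_2^2$ for some $\theta=\theta(y)\in[1/4,2]$.

*Completing the squares.* Adding the three terms gives

$$\begin{aligned}F(y)={}&2(b-1)(b-\alpha)\mathcal E(y)-3(b-1)\mathcal E(yy^\top)+2\theta b|\bar y|^2+(b-1)|\Gamma|^2-2b\operatorname{tr}\Gamma\\&+\int\big(q|y|^4+2q'|y|^2\big)+O(\beta^2)(1+\|y\|_4^4),\end{aligned}$$

where $q'=1+O(\beta)$ does not depend on $y$.

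Now use $b-c_b(b-1)=1+c_bK$ and $\operatorname{tr}\Gamma=\int\omega|y|^2$. Up to a constant independent of $y$, the terms containing $\Gamma$, $q$ and $q'$ equal

$$(b-1)|\Gamma-c_bI|^2+\int q\,(|y|^2-r)^2,\qquad r(x)=c_bK+O(\beta).$$

By Young's inequality, the last integral is $(1+O(\beta+\sqrt\sigma))\,c_b^2\,\mathcal U(u)+O(\beta^2/\sqrt\sigma)$. Finally, $\|y\|_4^4\le C(1+\mathcal U(u))$, and $\beta^2/\sqrt\sigma=O(\tau\sigma^{d-5/2})=o(\tau)$ because $d\ge3$. This proves (4). ∎

### 6.2 Proof of Theorem 4.1 and Corollary 4.2

Denote the left side of (4) by $H(u)$. After passing to a subsequence, $A_1$ and $A_2$ converge, and either $b\to\infty$ or $b$ is constant. We will use the bound

$$\tau E_\sigma(f)\le Cb^2\sigma^d\|f\|_2^2 .\tag{11}$$

*Trial functions.* Let $h\in\mathcal S$ be bounded, and put $\bar\omega=1+(b-2)v_d\sigma^d$. The weight $\omega$ equals $\bar\omega$ outside a boundary layer of volume $O(\sigma)$, and differs from it by $O(\beta)$ inside the layer. Thus $\mathcal M(h/\sqrt{\bar\omega})=O(b\beta^2\sigma^2)=o(\tau)$. Also $\mathcal U(h/\sqrt{\bar\omega})=(1+o(1))\mathcal U(h)+o(\tau)$, by Young's inequality as above. Hence

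$$H(u_\sigma)\le\frac{\tau A_1}{\bar\omega}E_\sigma(h)-\frac{\tau A_2}{\bar\omega^2}E_\sigma(hh^\top)+(1+o(1))\,\mathcal U(h)+o(\tau).\tag{12}$$

Truncating, centering and orthonormalizing shows that bounded functions are dense in $\mathcal S\cap H^1$, and also in $\mathcal S\cap H^1\cap L^4$.

For $K\ge2$, the set $\mathcal S\cap H^1$ contains a map with $|h|=\sqrt K$. Indeed, take a constant-speed Euler tour, parametrized by $[0,1]$, of the union of the coordinate great circles of that sphere. Compose it with the distribution function of the first coordinate on $\Omega$, which is Lipschitz.

*Lower bound when $b\to\infty$.* Here $A_1\to1$ and $A_2=O(1/b)$. Let $\hat u$ be the projection of $u$ onto the ball of radius $\sqrt K$. Then

$$\mathcal E(\hat u\hat u^\top)\le4K\mathcal E(u),\qquad \|uu^\top-\hat u\hat u^\top\|_2^2\le\mathcal U(u).$$

By (11), $\tau A_2E_\sigma(uu^\top)=o(1)\big(\tau E_\sigma(u)+\mathcal U(u)\big)$. Therefore

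$$H(u)\ge(1-o(1))\big(\tau E_\sigma(u)+\mathcal U(u)\big)+\mathcal M(u)-o(\tau).\tag{13}$$

Compare (13) with (12). In cases (a) and (b), take any bounded $h\in\mathcal S\cap H^1$. In case (c), take such an $h$ with $|h|=\sqrt K$. In each case $E_\sigma(u_\sigma)$ is bounded and $\mathcal M(u_\sigma)=O(\tau)$.

Since $\tau/b\to0$ and $\omega\to1$ uniformly, we obtain $\int u_\sigma\to0$ and $\int u_\sigma u_\sigma^\top\to I$. By (N1), the sequence is precompact and its limits lie in $\mathcal S$. In case (c), also $\mathcal U(u_\sigma)=O(\tau)\to0$.

The lower semicontinuity in (N1) and Fatou's lemma now show that every limit has energy at most that of $h$. This proves (a) and (b), and it proves (c) when $b\to\infty$.

*Lower bound when $b^2\sigma^d\to0$.* Let $\bar u$ be a measurable nearest-point projection of $u$ onto the sphere of radius $\sqrt K$. Both $u-\bar u$ and $uu^\top-\bar u\bar u^\top$ have squared $L^2$ norm at most $\mathcal U(u)$. By (11), their values of $\tau E_\sigma$ are $o(1)\,\mathcal U(u)$.

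For two points on this sphere, $|aa^\top-a'a'^\top|^2\le2K|a-a'|^2$. When $K=1$, the matrix $\bar u\bar u^\top$ is constant. Since $\sqrt{E_\sigma}$ is a seminorm, (4) gives

$$H(u)\ge(A-o(1))\,\tau E_\sigma(\bar u)+(1-o(1))\,\mathcal U(u)+\mathcal M(u)-o(\tau).\tag{14}$$

Here $A=\lim(A_1-2KA_2)$ for $K\ge2$, and $A=\lim A_1$ for $K=1$. We have $A>0$, because $b\ge3K+3$ and

$$A_1-2KA_2=\frac{b-1}{c_b\,b^2}\,(b-\alpha-3c_bK).$$

Let $K\ge2$, and let $h\in\mathcal S\cap H^1$ be sphere-valued. Then $|\nabla(hh^\top)|^2=2K|\nabla h|^2$, so the right side of (12) is $\tau\big(A\int|\nabla h|^2+o(1)\big)$. Comparison with (14) gives

$$\limsup E_\sigma(\bar u_\sigma)\le\int|\nabla h|^2,\qquad \mathcal U(u_\sigma)+\mathcal M(u_\sigma)\to0 .$$

Applying (N1) to $\bar u_\sigma$ proves (c) for constant $b$.

For $K=1$, take $h=\pm1$ on a finite-perimeter set of volume $1/2$ and on its complement. The same comparison gives

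$$\limsup\sigma E_\sigma(\bar u_\sigma)\le\lim\sigma E_\sigma(h),\qquad \mathcal U(u_\sigma)+\mathcal M(u_\sigma)=O(\tau/\sigma)\to0 .$$

Now (N2) proves (d). ∎

*Proof of Corollary 4.2.* Sufficiency follows from (a), since the minimizers there are the rotations of $\Phi$. For necessity, pass to a subsequence with $\tau\to\tau_0<\infty$.

If $\tau_0=0$, then $\mathcal U(u_\sigma)\to0$. This was shown above except when $K=1$ and $b\to\infty$. In that case it follows from (12) and (13), since smooth functions $h\in\mathcal S$ can have arbitrarily small $\mathcal U(h)$. As $|\Phi|$ is not constant, $u_\sigma$ cannot approach a rotation of $\Phi$.

If $\tau_0>0$, it suffices to show that $\Phi$ is not a minimizer in (b). Suppose it is. Variations orthogonal to $1$ and to the components of $\Phi$ give

$$|\Phi|^2\Phi=T\Phi+v$$

for a constant matrix $T$ and a constant vector $v$. Every value $s$ of $|\Phi|^2$ outside the spectrum of $T$ then satisfies $s=|(sI-T)^{-1}v|^2$. These values fill an interval up to finitely many points, so this is an identity of rational functions. It fails as $s\to\infty$. ∎

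### 6.3 Proof of Lemmas 4.8 and 4.9

*Proof of Lemma 4.8.* For $i=1,2$, put $a_i=S^{-1/2}y_i$ and $w_i=w(a_i)$. Let $c_{12}=z(a_1)\cdot z(a_2)$, so that $|c_{12}|<1$.

By the Woodbury identity, the leading $2\times2$ block of $Q$ is the inverse of $(\delta_{ij}+a_i\cdot a_j)_{i,j\le2}$. Thus

$$Q_{11}=\frac{w_1^2}{1-c_{12}^2},\qquad P_{12}=-Q_{12}=\frac{w_1w_2c_{12}}{1-c_{12}^2},\qquad \frac{Q_{12}}{\sqrt{Q_{11}Q_{22}}}=-c_{12}.\tag{15}$$

By exchangeability,

$$\mathbb E[\tilde f^\top Q\tilde f]=m\|f\|_2^2-m(m-1)\,\mathbb E[f(x_1)f(x_2)c_{12}].$$

Given $S$, the points $x_1$ and $x_2$ are independent, so the last expectation equals $\mathbb E|\int fz_S|^2$. Finally, $Q\succ0$. ∎

*Proof of Lemma 4.9.* Put $A=1+|a|^2$, $A'=1+|a'|^2$ and $B=1+a\cdot a'$. The number $t=B/\sqrt{AA'}$ is the inner product of the unit vectors $(w(a),z(a))$ and $(w(a'),z(a'))$. The Sherman–Morrison formula gives

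$$\Delta^\top(I+aa^\top)^{-1}\Delta=A+A'-2B-\frac{(A-B)^2}A=A'(1-t^2).$$

So the left side of (6) is at least

$$\sqrt{AA'}\,(1-t^2)=(\sqrt{AA'}+B)(1-t)\ge2(1-t),$$

where we used $\sqrt{AA'}\ge1+|a||a'|$. The quantity $2(1-t)$ is the squared distance between the two unit vectors. This proves (6).

The left side of (7) is at least $|\Delta|^2/(1+|a|^2+|a'|^2)\ge|\Delta|^2/(AA')$. Direct expansion shows that $|\Delta|^2/(AA')=|\zeta(a)-\zeta(a')|^2$. ∎

### 6.4 Proof of Theorems 4.4 and 4.5

Write $\lambda=\lambda_{K+1}$. For the neighbor loss, take $m=b+1$ and $Z=z_S$. For the local loss, take $m=b$ and $Z=\zeta_S$. Define $\gamma(f)=b\,\mathbb E|\int fZ\,d\pi|^2$.

*Step 1: a spectral lower bound.* Let $G=Y^\top Y+\epsilon I$ be the regularized Gram matrix of the batch of size $b$, and let $P^{(b)}$ be the matrix $P$ of that batch.

In the neighbor loss, condition on the $b-1$ batch points other than the one in the summand. Symmetrize the two endpoints of the edge and apply (6). In the local loss, condition on the $b-2$ points outside the edge and apply (7). Both cases give

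$$\mathbb E\operatorname{tr}(G^{-1}N)\ge b\,\mathbb E\,\mathcal E(Z).$$

The number $|Z(x)|^2=y(x)^\top(S+y(x)y(x)^\top)^{-1}y(x)$ is a leverage score in a sample of size $m-1\le b$. Leverage scores decrease when points are added, so $b\,\mathbb E\|Z\|_2^2\ge\mathbb E\operatorname{tr}P^{(b)}$. Also $\epsilon\operatorname{tr}G^{-1}=K-\operatorname{tr}P^{(b)}\ge0$. Therefore

$$J(y)\ge b\,\mathbb E\,\mathcal E(Z)+\lambda\big(K-b\,\mathbb E\|Z\|_2^2\big).$$

The spectral theorem gives $\mathcal E(Z)\ge\lambda\|Z\|_2^2-\sum_{j\le K}(\lambda-\lambda_j)|\int\psi_jZ|^2$. Terms with $\lambda_j=\lambda$ are omitted, and the remaining $\lambda_j$ are eigenvalues. Hence

$$J(y)-\Sigma\ge\sum_{j\le K}(\lambda-\lambda_j)\big(1-\gamma(\psi_j)\big).\tag{16}$$

For the neighbor loss, $\gamma(\psi_j)\le1$ by Lemma 4.8. **This proves Theorem 4.4.**

*Step 2: the regression residual.* Assume now that $g>0$. Let $\boldsymbol\Psi$ have rows $\Psi(x_i)^\top$, $i\le m$, and put

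$$R=\frac1m\mathbb E|Q^{1/2}\boldsymbol\Psi|^2 .$$

We will use $P^2\preceq P$, $\operatorname{tr}P\le K$, and

$$\mathbb E\max_{i\le m}|\Psi(x_i)|^2\le\rho+m\int(|\Psi|^2-\rho)_+\le m\xi .\tag{17}$$

For the neighbor loss, let $\tilde{\boldsymbol\Psi}$ have rows $\Psi(x_i)^\top/\sqrt{Q_{ii}}$. Lemma 4.8 and (16) give $m^{-1}\mathbb E|Q^{1/2}\tilde{\boldsymbol\Psi}|^2\le(J-\Sigma)/g$. Column $i$ of $Q^{1/2}$ has norm $\sqrt{Q_{ii}}$, so

$$|Q^{1/2}(\tilde{\boldsymbol\Psi}-\boldsymbol\Psi)|\le\sum_i\big(1-\sqrt{Q_{ii}}\big)|\Psi(x_i)|\le K\max_i|\Psi(x_i)| .$$

It follows that

$$R\le2(J-\Sigma)/g+2K^2\xi .\tag{18}$$

For the local loss, put $\ell_{12}=1-w_1^2$. This is the leverage of point 1 after point 2 is deleted. Define $\ell_{ij}$ in the same way for all $i\ne j$. Then

$$\zeta_S(x_1)\cdot\zeta_S(x_2)=w_1w_2c_{12}+\ell_{12}\ell_{21}.$$

By (15), $P_{12}=\sum_{s\ge0}w_1w_2c_{12}^{2s+1}$, and the sum of the absolute values is at most one. Given $S$, each term is a positive semidefinite kernel in $(x_1,x_2)$, by the Schur product theorem.

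Let $\boldsymbol\psi_j$ be column $j$ of $\boldsymbol\Psi$, and put $R_j=b^{-1}\mathbb E[\boldsymbol\psi_j^\top Q\boldsymbol\psi_j]\in[0,1]$. Then

$$b\,\mathbb E[\psi_j(x_1)\psi_j(x_2)w_1w_2c_{12}]\le b\,\mathbb E[\psi_j(x_1)\psi_j(x_2)P_{12}]\le\frac{\mathbb E[\boldsymbol\psi_j^\top P\boldsymbol\psi_j]}{b-1}\le1-R_j+\frac1{b-1}.$$

The other part of $\gamma(\psi_j)$ is $t_j=b\,\mathbb E[\psi_j(x_1)\psi_j(x_2)\ell_{12}\ell_{21}]\ge0$. To bound it, note three facts:

- $\ell_{ji}=P_{jj}+P_{ij}^2/Q_{ii}$, by (15).
- $\sum_{i:\,i\ne j}\ell_{ij}\le K$, since these are the leverages of one sample.
- $\sum_{j:\,j\ne i}P_{ij}^2\le P_{ii}Q_{ii}$, since $P^2\preceq P$.

Together with $\ell_{ij}\le1$, they give $\sum_{i\ne j}\ell_{ij}\ell_{ji}\le K^2+K$. Exchangeability and (17) then give $\sum_jt_j\le4K^2\xi$. Since $K/(b-1)\le2\xi$, (16) yields

$$R\le(J-\Sigma)/g+6\kappa K^2\xi .\tag{19}$$

*Step 3: a fixed read-out.* Let $\hat M$ be the ridge regression of $\Psi$ on $y$ using $x_2,\dots,x_m$, with ridge $\epsilon$. The Sherman–Morrison formula shows that the first row of $Q\boldsymbol\Psi$ is $Q_{11}(\Psi(x_1)-\hat My_1)^\top$. Also $\mathbb P(Q_{11}<1/2)\le2K/m$ by Markov's inequality.

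Since $\hat M$ is independent of $x_1$ and $Q^2\preceq Q$, we obtain $\operatorname{err}(y)\le4R+2K/m$. By (18) and (19), both losses satisfy

$$\operatorname{err}(y)\le8(J(y)-\Sigma)_+/g+26\kappa K^2\xi .\tag{20}$$

*Step 4: an upper bound for $\inf J$.* We may assume $\xi\le1/2$, since $\operatorname{err}\le1$.

Project $\Psi$ pointwise onto the ball of radius $\sqrt\rho$. This does not increase $\mathcal E$, and the resulting Gram matrix is at least $(1-\xi)I$. Orthonormalizing gives a function $\phi$ with

$$\int\phi\phi^\top=I,\qquad |\phi|^2\le2\rho,\qquad \mathcal E(\phi)\le(1+2\xi)\Sigma .$$

The estimates below use only $|\phi|^2\le3\rho$. Let $n=b-2$, $T=\sum_{i=3}^b\phi(x_i)\phi(x_i)^\top$ and $U=T/n-I$. Then $\mathbb EU=0$ and $\mathbb EU^2\preceq(3\rho/n)I$.

The matrix Chernoff bound [16] states that a sum of independent positive semidefinite $K\times K$ matrices of norm at most $B$, with mean $nI$, has least eigenvalue at most $n/2$ with probability at most $Ke^{-n/(8B)}$. So the event $\mathcal G=\{U\succeq-I/2\}$ fails with probability at most $Ke^{-n/(24\rho)}$.

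On $\mathcal G$, we have $(I+U)^{-1}\preceq I-U+2U^2$, and the right side is always positive definite. Consequently,

$$\mathbb E[T^{-1}\mathbf 1_{\mathcal G}]\preceq n^{-1}(1+6\rho/n)I .$$

Put $r=\lambda/\Lambda$. For $C$ large, (5) implies $n^2e^{-n/(24\rho)}\le r$. Hence $\mathbb E(T+rI)^{-1}\preceq n^{-1}(1+7\rho/n)I$.

Take $y=\sqrt{\epsilon/r}\,\phi$. In each summand of (2), drop two points from the Gram matrix, including the batch points that occur in that summand. This gives

$$\inf J\le\big(b\,\mathcal E(\phi)+K\lambda\big)\,n^{-1}(1+7\rho/n)\le\Sigma+C'K\lambda\xi .\tag{21}$$

Combining (20) and (21) proves Theorem 4.5 for $\epsilon>0$.

*Step 5: the local loss with $\epsilon=0$.* Inequality (20) passes to the limit $\epsilon\downarrow0$, since $\epsilon\operatorname{tr}G^{-1}\to0$ almost surely and is bounded by $K$.

For the upper bound, choose $\chi:X\to[0,1]$ with a uniform law, which exists because $\pi$ has no atoms. Put $\phi_t=\phi+t(1,\chi,\dots,\chi^{K-1})$. Its determinant on $K$ sample points is a polynomial in $t$ whose leading coefficient is almost surely a nonzero Vandermonde determinant. So $\phi_t$ is admissible for almost every $t$.

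Apply Step 4 to the orthonormalization of $\phi_t$, and let $t\to0$. Outside $\mathcal G$, use $(y_1-y_2)^\top(Y^\top Y)^{-1}(y_1-y_2)\le2$. That event contributes at most $b\Lambda Ke^{-n/(24\rho)}\le bK\lambda/n^2$. Thus $\inf J\le\Sigma+C'K\lambda\xi$ again. ∎

### 6.5 Proof of Proposition 4.6 and Corollary 4.7

*Proof of Proposition 4.6.* Let $X=\{\pm1\}^2$, with uniform measure and coordinates $s_1,s_2$. Give the four sides of the square weight $k=2$. Give the diagonal from $(1,1)$ to $(-1,-1)$ weight $2g$, where $0<g<1$. The eigenvalues are $0,1,1+g,2$, and $\Psi=(1,(s_1-s_2)/\sqrt2)$. The hypothesis $b/\kappa\to0$ means that $g=o(1/b)$.

Write $y=A\phi$, where $\phi$ is an orthonormal pair and $A$ is a possibly singular matrix. Let $G_\phi$ and $N_\phi$ be the unregularized batch matrices of $\phi$. Let $\mathcal G$ be the event that all four empirical frequencies are within $b^{-1/3}$ of $1/4$. Its complement has probability smaller than any power of $1/b$.

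On $\mathcal G$, we have $N_\phi\preceq3G_\phi$ for large $b$. Since $A^\top(AG_\phi A^\top+\epsilon I)^{-1}A\preceq G_\phi^{-1}$, the batch loss on $\mathcal G$ is at least $\operatorname{tr}(G_\phi^{-1}N_\phi)$. The choice $A=b\sqrt\epsilon\,I$ attains this bound in expectation up to $o(1/b)$.

Condition on the batch points in a summand, and expand $(G_\phi/b)^{-1}$ to second order around $I$. Uniformly in $\phi$, this gives

$$\inf_AJ(A\phi)=\mathcal E_0(\phi)+b^{-1}\mathcal B(\phi)+o(1/b),\qquad \mathcal B(\phi)=\frac12\iint k_0\,(\phi-\phi')^\top\Theta\,(\phi-\phi').$$

Here $k_0$ and $\mathcal E_0$ correspond to $g=0$, and $\phi'=\phi(x')$. With $M_4=\int|\phi|^2\phi\phi^\top$, the matrix $\Theta$ is $M_4-\phi\phi^\top$ for the neighbor loss and $M_4+I-\phi\phi^\top-\phi'\phi'^\top$ for the local loss.

Every limit point of the pairs $\phi$ therefore minimizes $\mathcal E_0$, and minimizes $\mathcal B$ among the minimizers of $\mathcal E_0$. Up to rotation, those minimizers are $(1,f)$ with $f=s_1\cos\theta+s_2\sin\theta$. On each side of the square, $f^2+f'^2=2$. For both losses this gives

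$$\mathcal B=\int f^4=1+\sin^22\theta .$$

So the limiting span is that of $(1,s_1)$ or $(1,s_2)$. The squared distance of $\psi_2$ from either span is $1/2$. If $\operatorname{err}(y)<1/4$, the truncation in its definition would be inactive at all four vertices for some $M$, and this squared distance would be less than $1/4$. That is impossible for large $b$. ∎

*Proof of Corollary 4.7.* By (N1) and the min–max principle, $\lambda_{j+1}/(s_d\sigma^{d+2})\to\mu_j$ for each $j$. The first $K+1$ eigenfunctions $\Psi_\sigma$ are precompact in $L^2$, and their limits are rotations of $(1,\Phi)$.

Consequently, $\kappa$ is bounded and $g\asymp\sigma^{d+2}$. Precompactness also gives

$$\lim_{\rho\to\infty}\limsup_{\sigma\to0}\int(|\Psi_\sigma|^2-\rho)_+=0 .$$

For each fixed $\rho$, either hypothesis on $b$ and $\Lambda$ implies (5) for small $\sigma$. Apply Theorem 4.5 with $K+1$ outputs, let $\sigma\to0$, and then let $\rho\to\infty$. ∎
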